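# The Price of Causality in Active and Passive Coherent Equalization of Passive Linear Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal coherent equalizer of a passive linear quantum channel is in general noncausal. This paper determines how fast stable, physically realizable linear filters approach its performance when they are allowed a decision delay $\tau$. The channel is rational, its output spectrum is uniformly positive definite, and the mean-square error is measured in an exponential temporal mode. For any number of fields, thermal or squeezed, and for both active and passive filters, the excess error is either exponentially small or has the exact order of a power of $\tau$, never slower than $\tau^{-3}$. For a scalar thermal channel with simple threshold frequencies, the coefficient of $\tau^{-3}$ is $\ln 2/(3\pi)$ times an explicit sum over the frequencies at which the noncausal filter starts to attenuate or amplify. Classical Wiener smoothing with rational spectra converges exponentially, so this slow convergence is a cost of physical realizability. In contrast, for passive filters and the worst-case error on a bounded band, a finite delay closes the gap entirely, provided the optimal spectrum has finitely many maximizers and the noncausal filter is analytic at them.

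## I. Introduction

A coherent equalizer is a quantum system that processes the output field of a channel in order to reproduce its input field. It must preserve commutation relations, so it adds noise whenever it attenuates or amplifies. Ugrinovskii and James [1] asked when active equalizers are better than passive ones. For a scalar thermal field they found the optimal response at each frequency. It has three regimes: attenuation, pure phase correction, and amplification. Their optimal filter need not be causal, and they left a systematic treatment of causality open.

Causal passive equalizers have been designed by Wiener–Hopf factorization, $J$-spectral factorization, semidefinite programming and two-disk methods [2]–[5]. Active and passive designs are compared numerically in [6]. The designs in [2]–[5] use no decision delay. In classical communications, a delay is the usual remedy for noncausality. For rational spectra it recovers the noncausal error exponentially fast, while nonsmooth spectra can give polynomial rates [7]. This paper asks how much delay a coherent equalizer needs, and whether an active filter needs less.

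We consider linear time-invariant filters and rational channels with a uniformly positive definite output spectrum. There are three results.

1. For active and passive filters, any number of fields, and thermal or squeezed inputs, the excess mean-square error over the noncausal optimum is $O(\tau^{-3})$. It is either exponentially small or of the exact order of a power of $\tau$ (Theorem 1).
2. For scalar thermal channels whose changes of regime are transversal, we find the exact coefficient of $\tau^{-3}$ (Theorem 2). When a change of regime occurs, accuracy $\epsilon$ needs a delay of order $\epsilon^{-1/3}$. If the noncausal filter stays below the amplification threshold, active filters do not improve even this coefficient.
3. For passive filters and the minimax criterion of [1] on a bounded band, the causal infimum equals the noncausal optimum for all sufficiently large delays. This requires finitely many maximizing frequencies, at which the noncausal filter is analytic (Theorem 3).

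The difficulty is that the added noise is not a differentiable function of the filter at the optimum. Truncating the impulse response therefore causes a first-order loss in general. We remove this loss by reflecting the discarded tail into the causal part. The correction has the form of a Newton–Schulz step for $J$-orthogonal matrices [11]. The constant in Theorem 2 comes from an obstacle problem, which we solve by the Wiener–Hopf method.

Several other ingredients are known. The two-step design, and the convexity of the passive problem, come from [2], [3]. The bound on the added noise is a form of Caves' inequality [10]. Hardy space problems with pointwise constraints are studied by duality in [8], [9], and [8] also uses outer multipliers. To our knowledge, the dependence on the delay has not been determined in these settings.

Section II describes the channel. Section III poses the problem and reduces it to a convex one. Section IV contains the results, and Section V concludes.

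*Notation.* For a matrix $A$, the symbols $A^\#$, $A^T$, $A^\dagger$ denote its conjugate, transpose and adjoint. The Frobenius, operator and trace norms are $|A|$, $\|A\|$, $\|A\|_1$. A Hermitian $M$ is written $M=M^+-M^-$ in terms of its positive and negative parts. With sizes given by the context,
$$J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad U=\begin{bmatrix}0&I\\I&0\end{bmatrix}.$$
Frequency responses are written as functions of $\omega$, where $s=i\omega$. Put $\tilde X(\omega)=UX(-\omega)^\#U$. This operation preserves products and adjoints, and $\tilde J=-J$. We call $X$ *doubled-up* if $\tilde X=X$. If its first block row is $[H\ T]$, we then write $X=\Delta(H,T)$.

The impulse response $x$ of $X$ is defined by $X(\omega)=\int x(t)e^{-i\omega t}dt$, in the sense of distributions. For real $\tau$, let $\mathcal A_\tau=e^{i\omega\tau}H^\infty$. This is the set of bounded functions whose impulse response is supported in $[-\tau,\infty)$, and $\mathcal A_\tau\mathcal A_{\tau'}\subset\mathcal A_{\tau+\tau'}$. Constants $C$ do not depend on $\omega$ or $\tau$. The symbol $\asymp$ means that the ratio of two quantities lies between positive constants.

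## II. A linear model of the quantum channel

As in [1], the channel is a passive system with a stable proper rational transfer function $G$, unitary on the imaginary axis. The receiver has access to the field
$$y_b=G_{11}b+G_{12}w .$$
The message $b$ has $n$ components. It is a zero-mean quantum white noise, and $\breve b=\mathrm{col}(b,b^\#)$ has intensity
$$F_b=\begin{bmatrix}I+\Sigma_b^T&\Pi_b\\ \Pi_b^\dagger&\Sigma_b\end{bmatrix}.$$
The environment $w$ is uncorrelated with $b$ and has an intensity $F_w$ of the same form. The inputs are *thermal* if $\Pi_b=0$ and $\Pi_w=0$.

Let $\Gamma_b=\Delta(G_{11},0)$ and $\Gamma_w=\Delta(G_{12},0)$. The power spectrum density of $\breve y_b$ is
$$F=\Gamma_bF_b\Gamma_b^\dagger+\Gamma_wF_w\Gamma_w^\dagger .$$
Throughout the paper we assume that, for some $\mu_0>0$,
$$F(\omega)\ge\mu_0I\qquad\text{for all }\omega\in\mathbf R. \tag{1}$$
This holds if $F_b>0$ and $F_w>0$. It also holds for any message, including vacuum and pure squeezed ones, if $F_w>0$ and $\sup_\omega\|G_{11}\|<1$.

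We have $\tilde F_b=F_b-J$ and $\tilde F=F-J$. Hence $S=F-J/2$ and $S_b=F_b-J/2$ are doubled-up, and $F-J\ge\mu_0I$. The upper left block of $F-J$ is
$$\Psi=G_{11}\Sigma_b^TG_{11}^\dagger+G_{12}\Sigma_w^TG_{12}^\dagger\ge\mu_0I .$$

## III. Coherent equalization with a decision delay

An equalizer is a stable proper rational square transfer function $\Xi=\Delta(H,T)$ satisfying the physical realizability condition $\Xi J\Xi^\dagger=J$ on the imaginary axis [1], [12]. Its inputs are $y_b$ and any finite number of vacuum fields $z$. Its first $n$ outputs form the estimate $\hat b$. The *active class* consists of all such filters. The *passive class* consists of those with $T=0$.

The error at delay $\tau\ge0$ is $e(t)=\hat b(t+\tau)-b(t)$. Put
$$X=e^{i\omega\tau}\Delta(H_{11},T_{11}),\qquad N=\Delta(H_{12},T_{12}).$$
Physical realizability gives
$$XJX^\dagger+NJN^\dagger=J. \tag{2}$$
The power spectrum density $P_{e,e}$ is the upper left block of
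$$XFX^\dagger-X\Gamma_bF_b-F_b\Gamma_b^\dagger X^\dagger+F_b+\tfrac12N(I+J)N^\dagger. \tag{3}$$

White noise has infinite variance, so we measure the error in the normalized mode $\sqrt{2\kappa}\int_0^\infty e^{-\kappa t}e(-t)\,dt$, where $\kappa>0$ is any fixed bandwidth. Its mean square is
$$\int\operatorname{tr}P_{e,e}\,d\nu,\qquad d\nu=\nu'(\omega)d\omega,\qquad \nu'(\omega)=\frac{\kappa}{\pi(\kappa^2+\omega^2)}. \tag{4}$$
Let $E(\tau)$ be the infimum of (4) over the class under consideration. Subscripts $a$ and $p$ distinguish the two classes when needed.

The map $\zeta=(\kappa-i\omega)/(\kappa+i\omega)$ takes $\nu$ to normalized arc length on the unit circle. Hence every bounded real function $\phi$ determines an outer function $o=e^{\phi+i\phi^c}\in H^\infty$, with $\phi^c$ real, such that [13]
$$\|\phi^c\|_{L^2(\nu)}\le\|\phi\|_{L^2(\nu)},\qquad \int o\,d\nu=\exp\int\phi\,d\nu . \tag{5}$$

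To treat both classes together, we use the following data.

| | Active class | Passive class |
|---|---|---|
| $X$ | $e^{i\omega\tau}\Delta(H_{11},T_{11})$ | $e^{i\omega\tau}H_{11}$ |
| $\mathcal P(\omega)$ | $\frac12\operatorname{tr}[P_{e,e}(\omega)+P_{e,e}(-\omega)]$ | $\operatorname{tr}P_{e,e}(\omega)$ |
| $\mathsf J$ | $J$ | $I$ |
| $A$ | $\frac12S$ | $\Psi$ |
| $K$ | $\frac12\Gamma_b(S_b+\frac12I)$ | $G_{11}(I+\Sigma_b^T)$ |
| $c_0$ | $n+\frac12\operatorname{tr}S_b$ | $2n+\operatorname{tr}\Sigma_b$ |
| $\mathcal L$ | $\{-\frac14I\le\Lambda\le\frac14I\}$ | $\{\Lambda\ge0\}$ |

Since $\nu$ is even, (4) equals $\int\mathcal P\,d\nu$. Define $X^\flat=\mathsf JX^\dagger\mathsf J$, $M(X)=X\mathsf JX^\dagger-\mathsf J$, and
$$f_\omega(X)=\operatorname{tr}[XAX^\dagger]-2\operatorname{Re}\operatorname{tr}[XK]+c_0+\sup_{\Lambda\in\mathcal L}\operatorname{tr}[\Lambda M(X)]. \tag{6}$$
In the active class the last term is $\frac14\|M(X)\|_1$. In the passive class it is $0$ if $\|X\|\le1$, and $+\infty$ otherwise.

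**Lemma 1.** *Every filter satisfies $\mathcal P(\omega)\ge f_\omega(X(\omega))$, with equality in the passive class. Moreover,*
$$E(\tau)=\inf_{X\in\mathcal A_\tau}\int f_\omega(X(\omega))\,d\nu, \tag{7}$$
*where $X$ is doubled-up in the active class.*

*Proof.* In the passive class, substitute $H_{12}H_{12}^\dagger=I-H_{11}H_{11}^\dagger$ into (3).

In the active class, (3) and its image under the tilde operation show that $\operatorname{tr}P_{e,e}(\pm\omega)$ is the trace of $\frac12(I\pm J)$ times
$$X(S\pm\tfrac J2)X^\dagger-X\Gamma_b(S_b\pm\tfrac J2)-(S_b\pm\tfrac J2)\Gamma_b^\dagger X^\dagger+S_b\pm\tfrac J2+\tfrac12N(I\pm J)N^\dagger .$$
Averaging over the two signs and using (2) gives
$$\mathcal P=\operatorname{tr}[XAX^\dagger]-2\operatorname{Re}\operatorname{tr}[XK]+c_0+\tfrac14\operatorname{tr}[NN^\dagger]. \tag{8}$$
By (2), $NN^\dagger\ge\pm M(X)$, so $\operatorname{tr}[NN^\dagger]\ge\|M(X)\|_1$. This proves the first claim and the inequality $\ge$ in (7).

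Conversely, take $X\in\mathcal A_\tau$ of finite cost. The Fejér means of $e^{-i\omega\tau}X$ in the variable $\zeta$ are stable rational functions. They converge almost everywhere, do not increase the supremum norm, and preserve the doubled-up structure. By dominated convergence, we may assume that $e^{-i\omega\tau}X$ is stable and rational.

In the passive class we may also assume, by scaling, that $\sup\|X\|<1$. Spectral factorization [14] gives a stable rational $N$ with $NN^\dagger=I-XX^\dagger$.

In the active class, $M=M(X)$ is rational and $\tilde M=-M$. Given $\epsilon>0$, a Fejér mean of $M^++M^-+2\epsilon I$ provides a rational $Y=\tilde Y$ with
$$\epsilon I\le Y-M^+-M^-\le3\epsilon I .$$
Factor $(Y-M)/2=N_1N_1^\dagger$ with $N_1$ stable and rational. Put $N(\omega)=[N_1(\omega)\ \ UN_1(-\omega)^\#]$. Then $N$ is stable and doubled-up, $NJN^\dagger=-M$, and $NN^\dagger=Y$. Thus (8) exceeds $f_\omega(X)$ by $O(\epsilon)$.

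It remains to complete the filter. After reordering columns, $\Upsilon=[e^{-i\omega\tau}X\ \ N]$ satisfies $\Upsilon\Upsilon^\flat=I$. Regard $\Upsilon^\flat$ as a rational function of $s$. Choose a scalar finite Blaschke product $B$ with real coefficients that cancels its unstable poles. Then
$$\Xi_1=\begin{bmatrix}\Upsilon&0\\ B(I-\Upsilon^\flat\Upsilon)&B\Upsilon^\flat\end{bmatrix}$$
is square, stable and rational. Since $\Upsilon^\flat\Upsilon$ is idempotent and equals its own $\flat$-adjoint, $\Xi_1\Xi_1^\flat=I$ for the block-diagonal signature.

In the active class all blocks are doubled-up, and reordering the fields gives an equalizer. In the passive class take $\Xi=\Delta(\Xi_1,0)$. The added inputs do not reach $\hat b$. ∎

We next describe the noncausal optimum. Let $V(\omega)=\min_Xf_\omega(X)$.

**Lemma 2.** *The function $f_\omega$ has a unique minimizer $X_0(\omega)$. It is semialgebraic in $\omega$, Lipschitz in $\zeta$, and doubled-up in the active class. There are uniformly bounded $\Lambda_0(\omega)\in\mathcal L$ such that*
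$$f_\omega(X)-V(\omega)=\|X-X_0\|_\omega^2+\varphi_\omega(M(X)), \tag{9}$$
*where*
$$\|Z\|_\omega^2=\operatorname{tr}[ZAZ^\dagger+\Lambda_0Z\mathsf JZ^\dagger]\ge\tfrac{\mu_0}2|Z|^2,\qquad \varphi_\omega(M)=\sup_{\Lambda\in\mathcal L}\operatorname{tr}[(\Lambda-\Lambda_0)M]\ge0 .$$

*Proof.* For fixed $\Lambda\in\mathcal L$, the expression in (6) is quadratic in $X$. In the passive class its quadratic part is at least $\mu_0|X|^2$. In the active class that part equals
$$\operatorname{tr}[(\tfrac14I+\Lambda)XFX^\dagger]+\operatorname{tr}[(\tfrac14I-\Lambda)X(F-J)X^\dagger]\ge\tfrac{\mu_0}2|X|^2 .$$
A saddle point $(X_0,\Lambda_0)$ therefore exists. In the active class this follows from the minimax theorem and compactness of $\mathcal L$. In the passive class it follows from Slater's condition at $X=0$. Completing the square at $\Lambda=\Lambda_0$ gives (9) and uniqueness.

Taking $\Lambda=0$ shows that $V$ is bounded below. So (9) at $X=0$ bounds $X_0$. In the passive class it also bounds $\varphi_\omega(-I)=\operatorname{tr}\Lambda_0$.

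Let $X_0,X_0'$ be the minimizers at $\omega,\omega'$. The data $A,K$ are smooth in $\zeta$, so two applications of (9) give
$$\mu_0|X_0-X_0'|^2\le f_\omega(X_0')-f_{\omega'}(X_0')-f_\omega(X_0)+f_{\omega'}(X_0)\le C|\zeta-\zeta'|\,|X_0-X_0'| .$$
This proves the Lipschitz property. The graph of $X_0$ is semialgebraic by the Tarski–Seidenberg theorem [15]. In the active class $f_{-\omega}(UX^\#U)=f_\omega(X)$, so uniqueness gives $\tilde X_0=X_0$. ∎

The first claim of Lemma 1 does not use causality. Hence no filter of the given type, causal or not, has a cost below $E^\infty=\int V\,d\nu$. The *price of causality* is
$$R(\tau)=E(\tau)-E^\infty .$$

## IV. The main results

### A. The rate of convergence for multimode channels with thermal or squeezed inputs

A perturbation $Z$ of $X_0$ generally increases the last term of (9) by an amount of order $|Z|$. The following correction reduces the increase to order $|Z|^2$.

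**Lemma 3.** *Fix $\omega$, let $|Z|\le1$, and put*
$$W=X_0+Z,\qquad X=W-WZ^\flat W. \tag{10}$$
*In the active class, $f_\omega(X)-V(\omega)\le C|Z|^2$. In the passive class there is a constant $C_1>0$, independent of $\omega$ and $Z$, such that every complex number $o$ with $|o|\le e^{-C_1|Z|^2}$ satisfies*
$$f_\omega(oX)-V(\omega)\le C\big(|Z|^2+\operatorname{Re}(1-o)\big). \tag{11}$$

*Proof.* Write $M_0=M(X_0)$ and $D=X_0Z^\flat$. Then $X=X_0+Z-DX_0+O(|Z|^2)$, so $\|X-X_0\|_\omega^2=O(|Z|^2)$. Also,
$$(Z-DX_0)\mathsf JX_0^\dagger=(Z\mathsf JX_0^\dagger-X_0\mathsf JZ^\dagger)-DM_0 .$$
The bracket on the right is anti-Hermitian, so it cancels when the adjoint is added. Therefore
$$M(X)=(I-D)M_0(I-D)^\dagger+O(|Z|^2). \tag{12}$$

By (9), $\varphi_\omega(M_0)=0$. In the active class this says $\sum_\pm\operatorname{tr}[(\frac14I\mp\Lambda_0)M_0^\pm]=0$. All factors are positive semidefinite, so $(\frac14I\mp\Lambda_0)M_0^\pm=0$. The triangle inequality for the trace norm now gives
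$$\begin{aligned}\varphi_\omega\big((I-D)M_0(I-D)^\dagger\big)&\le\sum_\pm\operatorname{tr}\big[(\tfrac14I\mp\Lambda_0)(I-D)M_0^\pm(I-D)^\dagger\big]\\&=\sum_\pm\operatorname{tr}\big[(\tfrac14I\mp\Lambda_0)DM_0^\pm D^\dagger\big]=O(|Z|^2).\end{aligned}$$
In this class $\varphi_\omega$ is uniformly Lipschitz. The claim follows from (9) and (12).

In the passive class, $M_0\le0$ and $\Lambda_0M_0=0$. So (12) gives $\|X\|\le1+C_1|Z|^2$ and $\operatorname{tr}[\Lambda_0M(X)]=O(|Z|^2)$. Thus $\|oX\|\le1$, and
$$\varphi_\omega(M(oX))=-|o|^2\operatorname{tr}[\Lambda_0M(X)]+(1-|o|^2)\operatorname{tr}\Lambda_0 .$$
Also $\|oX-X_0\|^2_\omega\le C(|Z|^2+|1-o|^2)$. Since $|1-o|^2+1-|o|^2=2\operatorname{Re}(1-o)$, we obtain (11). ∎

By Lemma 2, $X_0-X_0(\infty)=O(1/|\omega|)$. Let $x\in L^2$ be the impulse response of this difference. A *corner* of $X_0$ is a real frequency at which its one-sided derivatives differ.

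**Lemma 4.** *As $t\to+\infty$, one of the following holds:*

*(a) $x(-t)=O(e^{-\delta t})$ for some $\delta>0$;*

*(b) $x(-t)=t^{-\alpha-1}\big(\sum_jB_je^{-i\omega_jt}+o(1)\big)$, where $\alpha\ge1$ is rational, the sum is finite and nonempty, the $\omega_j$ are distinct real numbers, and $B_j\ne0$.*

*If $X_0$ is real analytic on $\mathbf R$, then (a) holds. If $X_0$ has a corner, then (b) holds with $\alpha=1$.*

*Proof.* Since $X_0$ is semialgebraic, finitely many points $\omega_j$ divide $\mathbf R$ into intervals on which its entries are analytic algebraic functions [15]. These algebraic functions have finitely many singular points. Include the real ones among the $\omega_j$. Choose $\delta>0$ so that the others lie outside $|\operatorname{Im}\omega|\le2\delta$.

Each branch continues to the strip $-2\delta<\operatorname{Im}\omega<0$ and has convergent Puiseux expansions at the ends of its interval. By the Lipschitz property, all nonconstant terms at a finite end have exponent at least $1$. At an infinite end, $X_0-X_0(\infty)=O(|\omega|^{-1})$ and $X_0'=O(|\omega|^{-2})$, also in the strip.

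Start from
$$x(-t)=\frac1{2\pi}\int(X_0-X_0(\infty))e^{-i\omega t}d\omega,$$
and move each interval down to $\operatorname{Im}\omega=-\delta$. After one integration by parts, the horizontal pieces contribute $O(e^{-\delta t})$. Therefore
$$x(-t)=\frac1{2\pi i}\sum_je^{-i\omega_jt}\int_0^\delta D_j(v)e^{-vt}dv+O(e^{-\delta t}).$$
Here $D_j(v)$ is the right branch minus the left branch, evaluated at $\omega_j-iv$.

If all $D_j$ vanish, as they do for analytic $X_0$, we have (a). Otherwise let $\alpha\ge1$ be the least exponent in their Puiseux series. Since $\int_0^\delta v^\alpha e^{-vt}dv\sim\Gamma(\alpha+1)t^{-\alpha-1}$, we have (b). Finally, the coefficient of $v$ in $D_j$ is $-i$ times the jump of $X_0'$ at $\omega_j$. ∎

**Theorem 1.** *Assume (1), and consider either class of filters. Then $R(\tau)=O(\tau^{-3})$ as $\tau\to\infty$. More precisely,*
$$R(\tau)=O(e^{-2\delta\tau})\ \text{ in case (a)},\qquad R(\tau)\asymp\tau^{-2\alpha-1}\ \text{ in case (b)}.$$
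*In particular, $R(\tau)\asymp\tau^{-3}$ whenever the noncausal optimal filter has a corner.*

*Proof.* For the upper bound, put
$$Z(\omega)=-\int_{-\infty}^{-\tau}x(t)e^{-i\omega t}dt .$$
By Lemma 4, $\sup|Z|=O(1/\tau)$, so Lemma 3 applies for large $\tau$.

The truncated filter $W=X_0+Z$ lies in $\mathcal A_\tau$. Taking the adjoint reverses time, so $Z^\flat\in\mathcal A_{-\tau}$. Hence $WZ^\flat W\in\mathcal A_{\tau-\tau+\tau}$, and the corrected filter (10) also lies in $\mathcal A_\tau$. In the active class $Z$, $Z^\flat$ and $W$ are doubled-up, so $X$ is too.

In the passive class we multiply $X$ by the outer function $o$ with $\phi=-C_1|Z|^2$. By (5),
$$\int\operatorname{Re}(1-o)\,d\nu\le C_1\int|Z|^2d\nu .$$
In both classes, Lemmas 1 and 3 and Plancherel's theorem give
$$R(\tau)\le C\int|Z|^2d\nu\le C\int_\tau^\infty|x(-t)|^2dt. \tag{13}$$
This proves the upper bounds.

For the lower bound, let $X\in\mathcal A_\tau$. The impulse response of $\sqrt{2\kappa}\,X/(\kappa+i\omega)$ vanishes for $t<-\tau$. So (7), (9) and Plancherel's theorem give
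$$R(\tau)\ge\mu_0\kappa\int_\tau^\infty\Big|\int_0^\infty e^{-\kappa v}x(-t-v)\,dv\Big|^2dt. \tag{14}$$
In case (b) the inner integral equals
$$t^{-\alpha-1}\Big(\sum_j\frac{B_je^{-i\omega_jt}}{\kappa+i\omega_j}+o(1)\Big).$$
The cross terms between different $\omega_j$ contribute $O(\tau^{-2\alpha-2})$ to (14). The diagonal terms contribute a positive multiple of $\tau^{-2\alpha-1}$. ∎

### B. Scalar channels with thermal inputs: the exact constant

Now let $b$ and $y_b$ be scalar, and let the inputs be thermal. Write $\Sigma_b=\sigma_b^2$ and $\Psi=\psi$, and define
$$k=(1+\sigma_b^2)G_{11},\qquad p=|k|-\psi,\qquad h=e^{i\omega\tau}H_{11}.$$
By (3),
$$P_{e,e}=(1+\psi)|h|^2-2\operatorname{Re}(kh)+1+\sigma_b^2+|H_{12}|^2+\psi(-\omega)|T_{11}|^2 .$$
By (2), $|H_{12}|^2\ge\max(0,1-|h|^2)$. Hence
$$P_{e,e}(\omega)\ge \mathsf f_\omega(h):=\psi|h|^2-2\operatorname{Re}(kh)+2+\sigma_b^2+\sup_{0\le\lambda<\beta}\lambda(|h|^2-1), \tag{15}$$
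where $\beta=1$ in the active class and $\beta=\infty$ in the passive class.

In the passive class, $\mathsf f_\omega=f_\omega$. In the active class, $f_\omega(\Delta(h,0))$ is the average of $\mathsf f_\omega(h(\omega))$ and $\mathsf f_{-\omega}(h(-\omega))$. Also $X_0$ is diagonal, because $f_\omega(JXJ)=f_\omega(X)$. By Lemma 1 and (15), in both classes
$$R(\tau)=\inf_{h\in\mathcal A_\tau}\int\big(\mathsf f_\omega(h)-\min\mathsf f_\omega\big)d\nu .$$

Completing the square gives
$$\mathsf f_\omega(h)-\min\mathsf f_\omega=(\psi+\lambda_0)|h-h_0|^2+\sup_{0\le\lambda<\beta}(\lambda-\lambda_0)(|h|^2-1), \tag{16}$$
where
$$\lambda_0=\min(\beta,\max(p,0)),\qquad h_0=\frac{k^*}{\psi+\lambda_0}.$$
For $\beta=1$ this is the solution in [1, Lemma 2]. It attenuates where $p<0$, has modulus one where $0\le p\le1$, and amplifies where $p>1$.

The *thresholds* are the real solutions of $p(\omega)=0$ and, in the active class, also those of $p(\omega)=1$. The function $p$ is smooth near a threshold, because $|k|\ge\mu_0$ there. A threshold is *simple* if $p'\ne0$ at it. If all thresholds are simple, there are finitely many, since $p$ is semialgebraic.

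The price of causality comes from intervals of width of order $1/\tau$ around the thresholds. After rescaling, each threshold gives the same obstacle problem, which we solve first.

For functions of the rescaled variable $y$, write $\hat u(\xi)=\int u(y)e^{-i\xi y}dy$. Let $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(dy)$. Put $r(y)=\min(y,0)$ and $y_+=\max(y,0)$, so that $\hat r=\xi^{-2}$ away from $\xi=0$. Let $Q$ be the Fourier projection onto $|\xi|>1$. Then $Qr\in L^2$.

**Lemma 5.** *Let $\gamma=(\ln2)/\pi$. There are real continuous $d,m\in L^2$, with $d$ Lipschitz, such that $u=r+d$ and $\ell=y_++m$ satisfy*
$$u\le0,\qquad \ell\ge0,\qquad u=0\text{ on }[\gamma,\infty),\qquad \ell=0\text{ on }(-\infty,\gamma],$$
*and*
$$\|d\|_2^2+\|Qu\|_2^2-2\int y_+d\,dy=\tfrac12\|Q(r-m)\|_2^2-\|m\|_2^2=\frac\gamma3. \tag{17}$$

In the application, $d$ is the error in the gain, $\|Qu\|_2^2$ is the squared phase error forced by causality, and $m$ is the change in the multiplier $\lambda$.

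*Proof.* For $\operatorname{Im}\xi>0$ put
$$\Theta(\xi)=\exp\Big(\frac{i\gamma}2\log\frac{1+\xi}{1-\xi}\Big),\qquad\Phi(\xi)=e^{-i\gamma\xi}\Theta(\xi),$$
where the logarithm has imaginary part in $(0,\pi)$. Both $\Theta$ and $1/\Theta$ are bounded and analytic in the upper half-plane.

On the real line, $a|\Theta|^2=1$, where $a(\xi)=1$ for $|\xi|<1$ and $a(\xi)=2$ for $|\xi|>1$. Thus $a\Theta=1/\Theta^*$ extends to a bounded analytic function in the lower half-plane. Also $\Phi(-\xi)=\Phi(\xi)^*$ for real $\xi$. For $|\xi|<1$,
$$\Phi(\xi)=e^{i\gamma(\operatorname{artanh}\xi-\xi)}=1+\tfrac{i\gamma}3\xi^3+O(\xi^5). \tag{18}$$

Define
$$\hat d=\frac{\Phi-1}{\xi^2},\qquad\hat m=\frac{1-a\Phi}{\xi^2}.$$
Both lie in $L^1\cap L^2$. So $d$ and $m$ are real, continuous and square integrable. Comparing transforms gives $m=-d-Qu$.

*Supports.* The distributions $u''$ and $\ell''$ have transforms $-e^{-i\gamma\xi}\Theta$ and $e^{-i\gamma\xi}a\Theta$. By the Paley–Wiener theorem, they are supported in $(-\infty,\gamma]$ and $[\gamma,\infty)$ respectively. On $(\gamma,\infty)$, the function $u=d$ is affine and square integrable, hence zero. On $(-\infty,\gamma)$, the function $\ell$ is affine and equals $m$ for $y<0$, so it is zero too.

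*Signs.* Put $g=\ell+2u=y+(I-Q)u$. Direct differentiation gives
$$\big((I-Q)r\big)'(y)=\frac12-\frac1\pi\int_0^y\frac{\sin v}v\,dv,$$
and the integral has modulus less than $2$. By (18),
$$\big|\big((I-Q)d\big)'\big|\le\frac\gamma\pi\int_0^1\frac{\operatorname{artanh}\xi-\xi}{\xi}\,d\xi=\frac\gamma\pi\Big(\frac{\pi^2}8-1\Big)<0.02 .$$
Hence $g'$ is bounded, and $g'>\frac32-\frac2\pi-0.02>0$. Since $g(\gamma)=0$, the supports give $u=\frac12\min(g,0)$ and $\ell=\max(g,0)$. This proves the sign conditions and shows that $d$ is Lipschitz.

*Value.* We have $Q(r-m)=2Qu$. Also $mr=0$ and $\ell u=0$ pointwise, so $y_+d=-md$. Substituting $m=-d-Qu$ shows that the first two expressions in (17) both equal
$$\|Qu\|_2^2-\|d\|_2^2-2\langle d,Qu\rangle .$$
By Plancherel's theorem and $a|\Phi|^2=1$, the second expression is
$$\frac1{2\pi}\int\frac{(a-1)-|1-a\Phi|^2}{\xi^4}\,d\xi=\frac1\pi\operatorname{Re}\ \mathrm{p.v.}\!\int\frac{a\Phi-1}{\xi^4}\,d\xi .$$
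The function $a\Phi$ is bounded and analytic in the lower half-plane. By (18), the last integrand has a simple pole at $0$ with residue $i\gamma/3$. Closing the contour below gives the principal value $-\pi i\cdot i\gamma/3=\pi\gamma/3$. ∎

**Theorem 2.** *Consider a scalar channel with thermal inputs that satisfies (1), and either class of filters. If all thresholds $\omega_j$ of that class are simple, then*
$$\lim_{\tau\to\infty}\tau^3R(\tau)=\frac{\ln2}{3\pi}\sum_j\nu'(\omega_j)\,\frac{p'(\omega_j)^2}{|k(\omega_j)|}. \tag{19}$$
*If there are no thresholds, $R(\tau)$ is exponentially small.*

*Proof.* Without thresholds, $h_0$ is real analytic and Theorem 1 applies. Otherwise index the thresholds by $j\ge1$, and define
$$\lambda_j=p(\omega_j)\in\{0,1\},\qquad\varepsilon_j=1-2\lambda_j,\qquad s_j=\varepsilon_j\operatorname{sgn}p'(\omega_j),$$
$$k_j=|k(\omega_j)|,\qquad c_j=|p'(\omega_j)|/k_j,\qquad\theta_j=\varepsilon_jc_jh_0(\omega_j),\qquad A_j=\nu'(\omega_j)k_jc_j^2 .$$
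We must show that the limit is $\frac\gamma3\sum_jA_j$.

Near $\omega_j$ use the variable $y=y_j=s_j\tau(\omega-\omega_j)$. Uniformly for bounded $y$,
$$\lambda_0=\lambda_j+\frac{\varepsilon_jk_jc_j\,y_+}\tau+O(\tau^{-2}),\qquad|h_0|=1+\frac{\varepsilon_jc_j\,r(y)}\tau+O(\tau^{-2}), \tag{20}$$
and $\psi+\lambda_0\to k_j$.

Between thresholds, $h_0$ is one of $k^*/\psi$, $k^*/|k|$ and $k^*/(1+\psi)$, with $|k|\ge\mu_0$ in the second case. So its second derivative is bounded there. Its phase is smooth across each threshold. It follows that
$$h_1(\omega)=h_0(\omega)-\sum_j\theta_j\,r\big(s_j(\omega-\omega_j)\big) \tag{21}$$
has a Lipschitz derivative on $\mathbf R$.

*Lower bound.* Choose $h\in\mathcal A_\tau$ whose excess cost is at most $R(\tau)+\tau^{-4}$. Take $\tau\to\infty$ along a sequence realizing $\liminf\tau^3R(\tau)$. Fix $j$ and put
$$\rho_\tau(y)=\frac\tau{\theta_j}\,(h-h_0)(\omega_j+s_jy/\tau).$$
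By (16) and Theorem 1,
$$\int|\rho_\tau(y)|^2\,\nu'(\omega_j+s_jy/\tau)\,dy\le C .$$
For $\tau\ge1$, the weight is at least a constant times $(1+y^2)^{-1}$. It tends to $\nu'(\omega_j)$ locally uniformly. Along a subsequence, $\rho_\tau$ therefore converges weakly in $L^2(dy/(1+y^2))$ to some $\rho\in L^2(dy)$.

Since $h\in\mathcal A_\tau$, the function $\tau\big(h(\omega_j+s_jy/\tau)-h_0(\omega_j)\big)/\theta_j$ has Fourier transform zero on $\{s_j\xi>1\}$. By (21) and the Lipschitz property of $h_0$, it converges as a tempered distribution to $\rho+r$ plus a linear function. So $\hat\rho=-\hat r$ on $\{s_j\xi>1\}$. As $m-r$ is real,
$$\|\rho+m\|_2^2\ge\tfrac12\|Q(m-r)\|_2^2. \tag{22}$$

Fix $L>0$. On $|y|\le L$, bound the supremum in (16) from below by its value at
$$\lambda=\lambda_j+\varepsilon_jk_jc_j\,\ell(y)/\tau .$$
Since $\ell\ge0$, this value lies in the closure of $[0,\beta)$ for large $\tau$. By (20), $\tau(\lambda-\lambda_0)\to\varepsilon_jk_jc_jm$ uniformly on $[-L,L]$. Also
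$$\tau(|h|^2-1)\to2\varepsilon_jc_j(r+\operatorname{Re}\rho)\quad\text{weakly in }L^1[-L,L].$$
Using $mr=0$ and weak lower semicontinuity, the contribution of this interval to the excess cost, multiplied by $\tau^3$, has lower limit at least
$$A_j\int_{-L}^L\big(|\rho|^2+2m\operatorname{Re}\rho\big)dy .$$

As $L\to\infty$, the integral tends to $\|\rho+m\|_2^2-\|m\|_2^2$. This is at least $\gamma/3$ by (22) and (17). For large $\tau$ the intervals around different thresholds are disjoint, and (16) is nonnegative elsewhere. Hence $\liminf\tau^3R(\tau)\ge\frac\gamma3\sum_jA_j$.

*Upper bound.* Fix $\eta\in(0,\frac12)$. In this part, constants may depend on $\eta$. Let $d_\eta$ be $d$ multiplied by a smooth compactly supported cutoff with values in $[0,1]$, equal to $1$ on $|y|\le1/\eta$. Then $r+d_\eta\le0$, since it is a pointwise convex combination of $r$ and $u$.

Let $\chi_\eta$ be smooth and even, with values in $[0,1]$, equal to $0$ for $|\xi|\le1-\eta$ and to $1$ for $|\xi|\ge1$. Define a real function $v_\eta$ by
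$$\hat v_\eta=i\operatorname{sgn}(\xi)\,\chi_\eta(\xi)\,(\xi^{-2}+\hat d_\eta),\qquad\text{and put}\quad\rho_j=d_\eta+is_jv_\eta .$$
The transform of $r+\rho_j$ vanishes on $\{s_j\xi>1\}$. Each function $y^ld_\eta$, $l=0,1,\dots$, is Lipschitz with compact support, so its transform is integrable. Thus all derivatives of $\hat v_\eta$ are integrable, and $\rho_j$ decays faster than any power of $y$.

Obtain $h_2$ by multiplying the impulse response of $h_1$ by $1-\chi_\eta(t/\tau)$. This convolves $h_1$ with an even Schwartz kernel of integral one and width $1/\tau$. Since $h_1'$ is Lipschitz, $h_2-h_1=O(\tau^{-2})$ uniformly. Put
$$W=h_2+\frac1\tau\sum_j\theta_j\,(r+\rho_j)(y_j)=h_0+\frac1\tau\sum_j\theta_j\,\rho_j(y_j)+O(\tau^{-2}). \tag{23}$$
The first expression shows that the impulse response of $W$ is supported in $[-\tau,\infty)$. The second shows that $W$ is bounded. So $W\in\mathcal A_\tau$.

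We now adjust the modulus of $W$. Where $|h_0|\ge\frac12$, we have $h_0/|h_0|=h_0(\omega_j)+O(|y_j|/\tau)$. Since $y\rho_j(y)$ is bounded, on this set
$$|W|=|h_0|+\frac1\tau\sum_j\varepsilon_jc_j\,d_\eta(y_j)+O(\tau^{-2}). \tag{24}$$
Choose $L$ with $\operatorname{supp}d_\eta\subset[-L,L]$. For large $\tau$ define
$$\mu=\begin{cases}1+\varepsilon_jc_j(r+d_\eta)(y_j)/\tau&\text{if }|y_j|\le L,\\ |W|&\text{if }|h_0|<\frac12,\\ |h_0|&\text{otherwise.}\end{cases}$$
Let $\phi=\log(\mu/|W|)$ where $|h_0|\ge\frac12$, and $\phi=0$ elsewhere. By (20) and (24), $\phi=O(\tau^{-2})$ uniformly. Let $o$ be the corresponding outer function, and put $h=oW\in\mathcal A_\tau$. Then $|h|=\mu$, and (5) gives $\|h-W\|_{L^2(\nu)}=O(\tau^{-2})$.

By (23), the first term of (16) has integral
$$\tau^{-3}\sum_jA_j\big(\|d_\eta\|_2^2+\|v_\eta\|_2^2\big)+o(\tau^{-3}).$$
The second term of (16) vanishes outside the intervals $|y_j|\le L$. Indeed, there either $|h|=|h_0|$, or $|h|<1$ and $\lambda_0=0$. On $|y_j|\le L$ we have $\varepsilon_j(|h|^2-1)\le0$, so by (20) the second term equals
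$$(\lambda_j-\lambda_0)(|h|^2-1)=-2k_jc_j^2\,y_+d_\eta(y)\,\tau^{-2}+O(\tau^{-3}).$$
Therefore
$$\limsup_{\tau\to\infty}\tau^3R(\tau)\le\Big(\|d_\eta\|_2^2+\|v_\eta\|_2^2-2\int y_+d_\eta\,dy\Big)\sum_jA_j .$$
As $\eta\to0$, we have $d_\eta\to d$ in $L^2$ and $\|v_\eta\|_2\to\|Qu\|_2$, while $y_+d_\eta=y_+d$. By (17), the bracket tends to $\gamma/3$. ∎

**Corollary 1.** *Suppose the assumptions of Theorem 2 hold for the active class.*

*(i) If $p<1$ on $\mathbf R$, then $E_a^\infty=E_p^\infty$ and $E_p(\tau)-E_a(\tau)=o(\tau^{-3})$.*

*(ii) If $p$ takes the value $1$, then $E_a^\infty<E_p^\infty$, and the limit (19) is strictly larger for the active class. If also $p>0$ on $\mathbf R$, then $R_p$ is exponentially small while $R_a\asymp\tau^{-3}$.*

*Proof.* In (i) the two classes have the same $h_0$ and the same thresholds. In (ii) the active optimum has modulus greater than one on an interval, where it is strictly better than the passive optimum. Each solution of $p=1$ adds a positive term to (19). If $p>0$, the passive class has no thresholds. ∎

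**Example.** Take a two-sided cavity followed by a balanced beam splitter, so that $G_{11}(s)=1/(\sqrt2\,(s+1))$. Let all inputs be thermal with $\sigma_b^2=1$ and $\Sigma_w=I$, and let $\kappa=1$. Then $\psi=1$ and $p=\sqrt{2/(1+\omega^2)}-1<1$. The thresholds are $\pm1$, where $|k|=1$ and $|p'|=\frac12$. For both classes,
$$R(\tau)\sim\frac{\ln2}{12\pi^2}\,\tau^{-3}.$$
Without the last term of (15), which expresses physical realizability, the optimum would be $\sqrt2/(1-i\omega)$ and the excess error would be $O(e^{-2\tau})$.

### C. The minimax criterion on a band: a finite delay suffices

We return to channels with any number of fields, and to the worst-case criterion of [1]. We use it on a bounded band, because a rational filter cannot follow the phase of a delay as $\omega\to\infty$.

**Theorem 3.** *Assume (1) and consider the passive class. Let $\Omega$ be a compact interval of positive length, and put $V_*=\max_\Omega V$. Suppose that this maximum is attained at finitely many points, and that $X_0$ is real analytic near each of them. Then there is a finite $\tau_0$ such that, for all $\tau\ge\tau_0$,*
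$$\inf_{\Xi\ \mathrm{passive}}\ \max_{\omega\in\Omega}\ \operatorname{tr}P_{e,e}(\omega)=V_* .$$

*Proof.* The inequality $\ge$ follows from Lemma 1. Let $\varpi_i$ be the maximizers. Near each of them $V$ is analytic and nonconstant. So for some integer $l\ge1$ the function
$$q(\omega)=\prod_i\Big(1-\frac{\sin^2(\omega-\varpi_i)}{(\omega-\varpi_i)^2}\Big)^l$$
satisfies $q\le C(V_*-V)$ on $\Omega$. It takes values in $[0,1]$ and has a compactly supported impulse response. It vanishes to order $2l$ at each $\varpi_i$, and is bounded away from zero outside any neighborhood of these points.

Let $\chi$ be smooth, equal to $1$ for $t\le-2$ and to $0$ for $t\ge-1$. Put
$$Z_{t_0}(\omega)=-\int\chi(t/t_0)\,x(t)e^{-i\omega t}dt .$$
By Lemma 4, $Z_{t_0}\to0$ uniformly as $t_0\to\infty$.

All derivatives of $Z_{t_0}$ also tend to zero uniformly near the $\varpi_i$. To see this, split $X_0-X_0(\infty)$ into a smooth compactly supported part and an $L^2$ part that vanishes near the $\varpi_i$. The first part has a Schwartz impulse response, so the claim holds for it. The second part is convolved with a kernel which, away from the origin, is a constant times $\widehat{\chi'}(t_0\omega)/\omega$. This kernel and all its derivatives tend to zero in $L^2(|\omega|>\epsilon)$ for every $\epsilon>0$.

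Choose $\eta>0$ so that the points $e^{i\eta\varpi_i}$ are distinct. Subtract from $Z_{t_0}$ the Hermite interpolation polynomial in $e^{i\eta\omega}$ that matches its derivatives of order less than $l$ at these points. This polynomial has bounded degree, and its coefficients tend to zero. The difference $Z$ therefore satisfies
$$|Z|^2\le\epsilon_{t_0}\,q\quad\text{on }\mathbf R,\qquad\epsilon_{t_0}\to0 .$$

Define $X$ by (10), and put $o=1-C_1\epsilon_{t_0}q$. For large $t_0$ we have $0\le o\le e^{-C_1|Z|^2}$. Then $\|oX\|\le1$ on $\mathbf R$, and (11) gives
$$f_\omega(oX)\le V+C\epsilon_{t_0}q\le V_*\quad\text{on }\Omega .$$

Fix such a $t_0$. The impulse responses of $X_0+Z$, $Z^\flat$ and $o$ have supports bounded below. Hence $oX\in\mathcal A_\tau$ for all $\tau$ beyond some $\tau_0$. Since $oX$ is bounded and continuous on $\mathbf R$, the Fejér means in the proof of Lemma 1 converge uniformly on $\Omega$. That proof therefore gives passive filters whose worst-case error on $\Omega$ tends to $V_*$. ∎

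**Remark.** For a scalar thermal channel, the gain condition in [1, Theorem 1] is $p\le1$. Under it, the minimum of (15) is the same for both classes, so no active filter has a worst-case error below $V_*$. Under the assumptions of Theorem 3, causal passive filters with one fixed finite delay therefore approach the best value available on $\Omega$ to any linear filter, active or noncausal.

## V. Conclusions

For rational passive channels with a uniformly positive definite output spectrum, causal coherent equalizers approach the noncausal optimum with excess error $O(\tau^{-3})$. This holds for active and passive filters, and for thermal and squeezed fields. The rate is exact whenever the noncausal filter has a corner.

For scalar thermal channels with simple thresholds, the corners are the changes of regime found in [1], and each contributes an explicit term with the same constant $\ln2/(3\pi)$. Amplification can lower the limiting error, but in this setting it never lowers the coefficient of $\tau^{-3}$. For the passive minimax problem on a band, the gap closes at a finite delay under the assumptions of Theorem 3.

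The results concern linear filters of unrestricted order. The exact coefficient for multimode or squeezed fields, and the rates when (1) fails, remain open.
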